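# Distribution-free consistency and minimax error probabilities of local polynomial regression for mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** The regression function of one component of a mixture with known varying concentrations is estimated without assuming that the regressors have densities. For a fixed number of components and square integrable responses, a necessary and sufficient condition on the concentrations is found for pointwise consistency under all distributions. A safeguarded local linear estimator is consistent whenever the condition holds. For a regression function in a known Hölder ball on a cube, under second moment bounds, the minimax probability that the error at a random point exceeds a small threshold is determined up to constants, for every sample size and all concentrations. A single local polynomial estimator attains it at all these thresholds.

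**Keywords** Nonparametric regression, mixture with varying concentrations, universal consistency, local polynomial estimator, minimax rate

## 1 Introduction

In a mixture with varying concentrations (MVC), each observation comes from one of several unknown distributions, with known probabilities that change from one observation to another [14]. Horbunov and Maiboroda [10] proved consistency at a point $x_0$ of a modified local linear estimator (mLLE) of the regression function of one component. Their theorem requires a scalar regressor with bounded densities, bounded regression functions, and errors independent of the regressor. The density of the target component must be continuous and positive at $x_0$, which excludes boundary points. The Gram determinant of the concentrations must stay away from zero.

Asymptotic normality in regular models is studied in [4] for the weighted Nadaraya–Watson estimator and in [11] for the mLLE. Minimax rates for component *densities* are obtained in [2] and, for grouped data with unknown concentrations, in [6]. For homogeneous samples there is a theory of regression that is free of density assumptions [3, 9, 12, 16]. We know of no such theory for MVC regression, and this paper provides one.

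Theorem 1 contains the theorem of [10] and replaces its determinant condition by a necessary and sufficient one. For a safeguarded mLLE, it also reduces the assumptions on the components to finite second moments. Theorem 2, the main result, is a sharp finite-sample form of consistency over Hölder balls. It shows that mixing can change the distribution-free rate even when the Gram matrix is well conditioned. For the concentrations simulated in [10], with a scalar regressor and smoothness two, the minimax mean integrated squared error has order $(n\ln n)^{-1/2}$ rather than $n^{-4/5}$.

Section 2 sets out the model and Section 3 defines the estimators. The theorems are proved in Sections 4 and 5. Section 6 contains examples and Section 7 concludes.

## 2 Regression mixture

We observe independent pairs $\xi_j=(X_j,Y_j)\in\mathbb R^d\times\mathbb R$, $1\le j\le n$, where $\xi_j$ has distribution $\sum_{k=1}^M p_j^kF^k$. The probability vectors $\mathbf p_j=(p_j^1,\dots,p_j^M)^T$ are known and may depend on $n$. The components $F^k$ are unknown. We write $\mathbf E_k$ for expectation when $(X,Y)\sim F^k$, and assume $\mathbf E_kY^2<\infty$ for all $k$.

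Fix an index $m$ such that $p_j^m>0$ for some $j$. Let $\mu$ be the distribution of $X$ under $F^m$. The function to be estimated is
$$g(x)=\mathbf E_m[Y\mid X=x].$$

For the quantitative results, fix $\beta>0$ and $L\ge2$, and put
$$l=\lceil\beta\rceil-1,\qquad q=1+\frac d{2\beta}.$$
Let $\mathcal F$ be the class of all $(F^1,\dots,F^M)$ such that:

1. $\mu([0,1]^d)=1$;
2. on $[0,1]^d$, the partial derivatives of $g$ of orders $0,\dots,l$ are bounded by $L$, and those of order $l$ are Hölder with exponent $\beta-l$ and constant $L$;
3. $\mathbf E_m[Y^2\mid X]\le L^2$, and $\mathbf E_kY^2\le L^2$ for $k\ne m$.

No smoothness is required of the other components. The error probability of an estimator $\hat g$ is
$$R(\hat g,t)=\int\mathbf P\{|\hat g(x)-g(x)|>t\}\,\mu(dx).$$

## 3 Estimators

### 3.1 Weighting coefficients

For $a\in\mathbb R^n$ let $b_k=\sum_ja_jp_j^k$ and $B_k=\sum_ja_j^2p_j^k$. We call $a$ *admissible* if $b_m=1$, and put
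$$A=B_m,\qquad B=\sum_{k\ne m}B_k,\qquad \Lambda=\sum_{k\ne m}|b_k|.$$
Thus $A+B=|a|^2$. For admissible $a$ and integrable $\phi$,
$$\mathbf E\sum_ja_j\phi(\xi_j)=\mathbf E_m\phi+\sum_{k\ne m}b_k\mathbf E_k\phi,\qquad
\mathbf E\sum_ja_j^2\phi(\xi_j)=A\,\mathbf E_m\phi+\sum_{k\ne m}B_k\mathbf E_k\phi.\tag{1}$$

If $\Gamma_n=n^{-1}\sum_j\mathbf p_j\mathbf p_j^T$ is invertible, the minimax weights of [14] are, in our normalization, $a_j=n^{-1}(\Gamma_n^{-1}\mathbf p_j)_m$. They have $\Lambda=0$ and $|a|^2=n^{-1}(\Gamma_n^{-1})_{mm}$. We also allow $\Lambda>0$. With minima over admissible weights, define
$$V_n=\min_a\{|a|^2+\Lambda^2\},\qquad
\Phi(t)=\min_a\Big\{\frac A{t^{2q}}+\frac{\sqrt B}{t^q}+\frac\Lambda t\Big\}.\tag{2}$$
Both are convex problems whose minima are attained and positive. Clearly
$$\lambda\Phi(t)\le\Phi(t/\lambda)\le\lambda^{2q}\Phi(t),\qquad\lambda\ge1.\tag{3}$$

The lower bounds rest on the following duality.

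**Lemma 1.** *Let $s>0$, $0<\rho\le1$, $w_j=\rho p_j^m+1-p_j^m$, and*
$$W=\min_{a\text{ admissible}}\{(\rho A+B)/s+\Lambda^2\}.$$
*There is $\mathbf c\in\mathbb R^M$ with $c_m=1$ such that*
$$s\sum_j\frac{(\mathbf p_j\cdot\mathbf c)^2}{w_j}+\max_{k\ne m}c_k^2\le\frac1W.$$

Here and below, the maximum over an empty set is zero.

*Proof.* Give $\mathbb R^n\times\mathbb R^{M-1}$ the norm $\|(a,z)\|^2=s^{-1}\sum_jw_ja_j^2+(\sum_{k\ne m}|z_k|)^2$. Since $\sum_jw_ja_j^2=\rho A+B$, the functional $b_m(a)$ has norm $W^{-1/2}$ on the subspace $\{z_k=b_k(a),\ k\ne m\}$. By the Hahn–Banach theorem it has an extension $\sum_ju_ja_j-\sum_{k\ne m}c_kz_k$ of the same norm. The square of that norm is $s\sum_ju_j^2/w_j+\max_{k\ne m}c_k^2$. Agreement on the subspace gives $u_j=\mathbf p_j\cdot\mathbf c$ with $c_m=1$. □

### 3.2 Local linear estimators

Given admissible weights, a kernel $K$ and a bandwidth $h$, put $Z_j=(x_0-X_j)/h$ and $\mathbf u(z)=(1,z^T)^T$. The mLLE $\hat g^{LL}(x_0)$ is the first coordinate of
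$$\Big(\sum_ja_jK(Z_j)\mathbf u(Z_j)\mathbf u(Z_j)^T\Big)^{-1}\sum_ja_jK(Z_j)\mathbf u(Z_j)Y_j,$$
and is zero when this is undefined. For $d=1$ and the minimax weights it is the estimator of [10].

The *safeguarded mLLE* uses weights attaining $V_n$. Let $\mathbb B_r$ be the closed ball of radius $r$ about $x_0$, and put
$$\hat h=\min\Big\{r\ge0:\sum_ja_j\mathbf 1\{X_j\in\mathbb B_r\}\ge V_n^{1/4}\Big\},\qquad
\hat g^{NW}=\frac{\sum_ja_jY_j\mathbf 1\{X_j\in\mathbb B_{\hat h}\}}{\sum_ja_j\mathbf 1\{X_j\in\mathbb B_{\hat h}\}}.$$
Compute the mLLE with bandwidth $\hat h$ and $K(z)=\mathbf 1\{|z|\le1\}$. Its projection onto $[\hat g^{NW}-\hat h^{1/2},\hat g^{NW}+\hat h^{1/2}]$ is denoted by $\tilde g(x_0)$. If no radius qualifies, set $\tilde g(x_0)=0$. Restricting a local fit to obtain universal consistency is an idea of Stone [16]; see also [12].

### 3.3 A local polynomial estimator based on pairwise comparisons

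Define
$$D=\tbinom{l+d}d,\quad C_0=Ld^\beta,\quad L_1=L+C_0,\quad H=4L_1^2,\quad C_1=2(C_0+H+2),\quad C_2=2C_1+C_0.$$
First fix $t\in(0,1]$. Take weights $a$ attaining $\Phi(t)$ and put
$$\rho=\Phi(t),\qquad s=t^{d/\beta},\qquad\theta=\rho ts,\qquad\tau=C_1t.$$
Since $t^{2q}=t^2s$, definition (2) gives
$$A\le t\theta,\qquad B\le\rho t\theta,\qquad\Lambda\le\rho t.\tag{4}$$
Let $G_j=L_1+|Y_j|$, $\tilde a_j=a_j\mathbf 1\{|a_j|G_j\le\theta\}$, and
$$\psi(v)=\operatorname{sign}(v)\,\min\{1,(|v|/\tau-1)_+\}^{D+1}.$$

Partition $[0,1]^d$ into $\lceil t^{-1/\beta}\rceil^d\le2^d/s$ equal cubes. For a cube $Q$, let $\mathcal T_Q$ be the compact set of polynomials of degree at most $l$ that are bounded by $L_1$ on $Q$. For $T,T'\in\mathcal T_Q$ put
$$\Delta_Q(T,T')=\sum_{j:X_j\in Q}\tilde a_j\,\psi\big(T'(X_j)-T(X_j)\big)\Big(Y_j-\frac{T(X_j)+T'(X_j)}2\Big).$$
On $Q$, let $\hat g_t$ equal a measurably chosen minimizer $\hat T$ of $\max_{T'}\Delta_Q(T,T')$.

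With $\psi(v)=v$ and no truncation, this would be weighted local least squares. Our $\psi$ ignores the points where two candidates are close and caps the influence of those where they are far apart. Min–max estimators built from truncated comparisons were used in linear regression by Audibert and Catoni [1].

We combine the scales in the spirit of Lepskii [13]. Let $t_i=2^{-i}$, and let $i^*$ be the first $i\ge0$ with $\Phi(t_i)\ge1$. Start from $\hat g_{t_{i^*}}(x)$ and project successively onto the intervals
$$I_i(x)=[\hat g_{t_i}(x)-C_2t_i,\ \hat g_{t_i}(x)+C_2t_i],\qquad i=i^*,i^*-1,\dots,0,$$
and then onto $[-L,L]$. The result is $\hat g^{LP}(x)$.

## 4 Consistency of the local linear estimators

Write $Z=(x_0-X)/h$ and $\bar K(z)=|K(z)|(1+|z|^2)$.

**Theorem 1.** *Let $M$ be fixed, and let $\mathbf E_kY^2<\infty$ for all $k$.*

(a) *If $V_n\to0$, then $\tilde g(x_0)\xrightarrow{P}g(x_0)$ at every $x_0\in\operatorname{supp}\mu$ such that*
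$$\bar g(r):=\frac1{\mu(\mathbb B_r)}\int_{\mathbb B_r}g\,d\mu\to g(x_0),\qquad r\downarrow0.\tag{5}$$
*This includes $\mu$-almost every point, and every continuity point of $g$ in the support.*

(b) *If $V_n\not\to0$ and $x_0\in(0,1)^d$, no estimator of $g(x_0)$ is consistent for all models in which, under each $F^k$, $X$ is uniform on $[0,1]^d$ and $Y$ is a Bernoulli variable independent of $X$.*

(c) *The mLLE without the safeguard is consistent at $x_0$ if the admissible weights and $h=h_n$ satisfy:*

1. *$\Lambda\to0$ and $|a|^2/h^d\to0$;*
2. *$h^{-d}\mathbf E_k[(\bar K(Z)+\bar K(Z)^2)(1+Y^2)]=O(1)$ for all $k$;*
3. *the matrices $S_h=h^{-d}\mathbf E_m[K(Z)\mathbf u(Z)\mathbf u(Z)^T]$ have bounded inverses for large $n$;*
4. *$h^{-d}\mathbf E_m[\bar K(Z)|g(X)-g(x_0)|]\to0$.*

**Remarks.**

1. Part (c) contains Theorem 1 of [10]. There the minimax weights have $\Lambda=0$ and $|a|^2=O(1/n)$, which gives Assumption 1. Assumption 2 follows from the boundedness conditions and $\bar K\in L^1\cap L^2$. Dominated convergence gives Assumption 4 and shows that $S_h$ has a nonsingular limit. More generally, Assumption 1 can be met with $h\to0$ whenever $V_n\to0$.

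2. Part (a) covers boundary points, zeros of the density, and discrete or singular regressors.

3. The condition $V_n\to0$ does not require $\Gamma_n$ to be invertible. If all $\mathbf p_j=(1-\delta_n,\delta_n)^T$ with $0<\delta_n\to0$ and $m=1$, then $V_n\asymp n^{-1}+\delta_n^2$, although no admissible weights have $\Lambda=0$.

We use the following inequality of Pollard [15, Sections 4 and 7]. Let $f_j(T)$ be independent processes with envelopes $|f_j(T)|\le e_j$. Suppose that, for every outcome, the set of vectors $(f_j(T))_{j\le n}$ has pseudodimension at most $v_0$. This means that no $v_0+1$ coordinates realize all sign patterns relative to fixed levels. Then, for $\alpha\in\{2,4\}$,
$$\mathbf E\sup_T\Big|\sum_j\big(f_j(T)-\mathbf Ef_j(T)\big)\Big|^\alpha\le C(v_0)\,\mathbf E\Big(\sum_je_j^2\Big)^{\alpha/2}.\tag{6}$$

*Proof of Theorem 1.* (a) Put
$$\delta_n=\max_{i=0,1}\sup_{r\ge0}\Big|\sum_ja_jY_j^i\mathbf 1\{X_j\in\mathbb B_r\}-\mathbf E_m[Y^i\mathbf 1\{X\in\mathbb B_r\}]\Big|.$$
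The balls are nested, so the pseudodimension is at most one. By (1) and (6), $\mathbf E\delta_n=O(|a|+\Lambda)=O(V_n^{1/2})$.

Since $\mu(\mathbb B_r)>0$ for each $r>0$, the radius $\hat h$ exists with probability tending to one, and $\hat h\xrightarrow{P}0$. When it exists and $\delta_n<V_n^{1/4}$, we have $\mu(\mathbb B_{\hat h})>0$ and
$$|\hat g^{NW}-\bar g(\hat h)|\le\delta_nV_n^{-1/4}\big(1+|\bar g(\hat h)|\big).$$
If $\hat h=0$ here, then $x_0$ is an atom and $\bar g(0)=g(x_0)$. Thus (5) gives $\hat g^{NW}\xrightarrow{P}g(x_0)$, and $|\tilde g(x_0)-\hat g^{NW}|\le\hat h^{1/2}$ gives the claim. Relation (5) holds $\mu$-almost everywhere by the Lebesgue–Besicovitch differentiation theorem [5, Section 1.7].

(b) Pass to a subsequence on which $V_n$ is bounded below. Lemma 1 with $s=\rho=1$ gives vectors $\mathbf c_n$ with $m$-th coordinate 1, such that $\|\mathbf c_n\|_\infty$ and $\sum_j(\mathbf p_j\cdot\mathbf c_n)^2$ are bounded.

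Let $\vartheta\in[1/4,3/4]^M$ be the vector of success probabilities. Then $g\equiv\vartheta_m$, and $Y_j$ is Bernoulli with parameter $\mathbf p_j\cdot\vartheta$. Choose $\delta>0$, independent of $n$, such that
$$\delta\|\mathbf c_n\|_\infty\le\tfrac18,\qquad\tfrac{16}3\delta^2\sum_j(\mathbf p_j\cdot\mathbf c_n)^2\le\tfrac12.$$
For $\vartheta\in[3/8,5/8]^M$, the second expression bounds the Kullback–Leibler divergence between the sample laws at $\vartheta$ and $\vartheta+\delta\mathbf c_n$. By Pinsker's inequality their total variation distance is at most $1/2$.

For any estimator $\check g$, the function $e_n(\vartheta)=\mathbf P_\vartheta\{|\check g-\vartheta_m|\ge\delta/2\}$ therefore satisfies $e_n(\vartheta)+e_n(\vartheta+\delta\mathbf c_n)\ge1/2$. Integration gives
$$\int_{[1/4,3/4]^M}e_n(\vartheta)\,d\vartheta\ge4^{-M-1}.$$
By dominated convergence, $e_n$ cannot tend to zero for every $\vartheta$.

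(c) Put
$$\hat S=h^{-d}\sum_ja_jK(Z_j)\mathbf u(Z_j)\mathbf u(Z_j)^T,\qquad
\hat{\mathbf r}=h^{-d}\sum_ja_jK(Z_j)\mathbf u(Z_j)(Y_j-g(x_0)).$$
By (1) and Assumption 2, each entry has variance $O(|a|^2/h^d)$, and the components $k\ne m$ contribute $O(\Lambda)$ to its mean. Assumptions 1 and 4 give $\hat S-S_h\xrightarrow{P}0$ and $\hat{\mathbf r}\xrightarrow{P}0$. By Assumption 3, $\hat S^{-1}\hat{\mathbf r}\xrightarrow{P}0$. Its first coordinate is $\hat g^{LL}(x_0)-g(x_0)$. □

## 5 The minimax error probability

**Theorem 2.** *There are positive constants $c_*,C_*,t_0$, depending only on $d,\beta,L$, such that the following holds for all $n$, $M$ and all concentrations with $\max_jp_j^m>0$.*

(a) *For all $0<t\le1$,*
$$\sup_{\mathcal F}R(\hat g^{LP},t)\le C_*\min\{1,\Phi(t)\}.$$

(b) *For all $0<t\le t_0$ and every estimator $\check g$,*
$$\sup_{\mathcal F}R(\check g,t)\ge c_*\min\{1,\Phi(t)\}.$$
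*This remains true for the subclass in which every component has a regressor density bounded by $3^d$ and the form $Y=g^{(k)}(X)+\varepsilon$, with $g^{(k)}$ bounded and $\varepsilon$ centered (possibly zero) and independent of $X$.*

**Remarks.**

1. The three terms of $\Phi$ account for the noise of the target component, the noise of the other components, and the bias left when those components are not removed exactly.

2. The constants do not depend on $M$ or on $\Gamma_n$, which may be singular.

3. For $d=1$, the subclass in (b) lies in the regression model of [10].

### 5.1 An envelope bound

Local envelopes are a standard way to remove logarithms from empirical process bounds [8]. A related scale-sensitive quantity for linear classes is studied in [7]. The exponent $D+1$ in $\psi$ is chosen so that the following bound holds for every measure.

**Lemma 2.** *Let $\mathcal V$ be a $D$-dimensional space of continuous functions on a cube $Q$, and let $\mu$ be a finite measure on $Q$. For $\eta>0$ put*
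$$\Psi_\eta(x)=\sup\Big\{|\psi(v(x))|:v\in\mathcal V,\ \int_Q|\psi(v)|\,d\mu\le\eta\Big\}.$$
*Then $\int_Q\Psi_\eta^2\,d\mu\le C(D)\,\eta$.*

*Proof.* By scaling, assume $\tau=1$ and $\mu(Q)=1$. Fix $\delta\in(0,1/2)$. Given points $x_1,\dots,x_N$, call $i$ *exposed* if some $v\in\mathcal V$ satisfies
$$|v(x_i)|>\frac{1+2\delta}{1+\delta}\max_{i'\ne i}|v(x_{i'})|.$$
For each exposed $i$, normalize such a $v$ by $v(x_i)=1$ and form the vector $(v(x_1),\dots,v(x_N))$. These vectors lie in the unit ball of a subspace of $\ell_\infty^N$ of dimension at most $D$. Their mutual distances are at least $\delta/(1+2\delta)\ge\delta/2$. Comparing volumes, at most $(1+4/\delta)^D\le(5/\delta)^D$ indices are exposed.

Let $E_\delta=\{\Psi_\eta>(2\delta)^{D+1}\}$ and $\varkappa=\eta\delta^{-D-1}$. For each $x\in E_\delta$ there is $v$ with $|v(x)|>1+2\delta$ and, by Markov's inequality, $\mu\{|v|>1+\delta\}\le\varkappa$.

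Draw $N=\lceil1/(2\varkappa)\rceil$ independent points from $\mu$. Given that the $i$-th point equals $x\in E_\delta$, the index $i$ is exposed with probability at least $1-(N-1)\varkappa\ge1/2$. Hence $N\mu(E_\delta)/2\le(5/\delta)^D$, so
$$\mu(E_\delta)\le4\cdot5^D\eta\,\delta^{-2D-1}.$$
Finally,
$$\int_Q\Psi_\eta^2\,d\mu=(2D+2)\,2^{2D+2}\int_0^{1/2}\delta^{2D+1}\mu(E_\delta)\,d\delta\le C(D)\,\eta.\qquad\square$$

### 5.2 Proof of the upper bound

Below, $C$ depends only on $d,\beta,L$. We first prove
$$R(\hat g_t,C_2t)\le C\Phi(t),\qquad0<t\le1.\tag{7}$$

Use the notation of Section 3.3 and fix a cube $Q$. The Taylor polynomial $T^*$ of $g$ at the center of $Q$ satisfies $|g-T^*|\le C_0t$ on $Q$, so $T^*\in\mathcal T_Q$. For $T\in\mathcal T_Q$ write
$$v=T^*-T,\qquad\nu(T)=\int_Q|\psi(v)|\,d\mu.$$
With $G=L_1+|Y|$, put
$$\eta_Q=\rho s+\frac1t\sum_{k\ne m}\Big(|b_k|\,\mathbf E_k[G\mathbf 1_Q(X)]+\frac{B_k}\theta\,\mathbf E_k[G^2\mathbf 1_Q(X)]\Big).$$
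We have $\mathbf E_m[G^2\mid X]\le H$ and $\mathbf E_kG^2\le H$. By (4),
$$\theta\le t\eta_Q,\qquad\sum_Q\eta_Q\le(2^d+\sqrt H+H)\rho.\tag{8}$$

*Step 1: the mean of the criterion.* We have $\Delta_Q(T,T^*)=\sum_jf_j(T)$, where
$$f_j(T)=\tilde a_j\mathbf 1_Q(X_j)\,\psi(v(X_j))\big(Y_j-T^*(X_j)+v(X_j)/2\big).$$
The last factor is at most $G_j$ in absolute value.

First replace $\tilde a_j$ by $a_j$ and apply (1). Since $\psi(v)$ has the sign of $v$ and vanishes for $|v|\le\tau$, the target component contributes
$$\int_Q\psi(v)(g-T^*+v/2)\,d\mu\ge(\tau/2-C_0t)\nu(T)=(H+2)t\,\nu(T).$$
The other components contribute at most $\sum_{k\ne m}|b_k|\mathbf E_k[G\mathbf 1_Q]$ in absolute value.

Next, $|a_j-\tilde a_j|\le a_j^2G_j/\theta$. By (1), truncation therefore changes the mean by at most
$$\theta^{-1}\Big(AH\nu(T)+\sum_{k\ne m}B_k\mathbf E_k[G^2\mathbf 1_Q]\Big).$$
As $A\le t\theta$, we obtain
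$$\mathbf E\Delta_Q(T,T^*)\ge2t\nu(T)-t\eta_Q.\tag{9}$$

*Step 2: fluctuations.* Let $\zeta(T)=\Delta_Q(T,T^*)-\mathbf E\Delta_Q(T,T^*)$. For $\eta\ge\eta_Q$ put $\zeta_\eta=\sup\{|\zeta(T)|:\nu(T)\le\eta\}$.

For fixed data, $f_j(T)$ is a piecewise polynomial function of $v(X_j)$, with five pieces of degree at most $D+2$. Also, $v(X_j)$ is linear in the $D$ coefficients of $v$. Hence the signs of $N$ coordinates relative to given levels are constant on the faces of an arrangement of at most $CN$ hyperplanes in $\mathbb R^D$. There are at most $CN^D$ faces, so the pseudodimension is bounded in terms of $D$.

Apply Lemma 2 to the polynomials of degree at most $l$ and the restriction of $\mu$ to $Q$. On $\{\nu(T)\le\eta\}$ we may use the envelopes
$$e_j=|\tilde a_j|G_j\mathbf 1_Q(X_j)\Psi_\eta(X_j)\le\theta.$$
By (1), (4) and (8),
$$\sum_j\mathbf Ee_j^2\le AH\int_Q\Psi_\eta^2\,d\mu+\sum_{k\ne m}B_k\mathbf E_k[G^2\mathbf 1_Q]\le Ct\theta\eta\le Ct^2\eta_Q\eta.$$
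Inequality (6) and independence now give
$$\mathbf E\zeta_\eta^4\le C\Big(\sum_j\mathbf Ee_j^2\Big)^2+C\theta^2\sum_j\mathbf Ee_j^2\le Ct^4\eta_Q^2\eta^2.$$

Put $\Xi=\sup_T(|\zeta(T)|-t\nu(T))_+$. Split $\mathcal T_Q$ into the set $\{\nu\le\eta_Q\}$ and the sets $\{2^{i-1}\eta_Q<\nu\le2^i\eta_Q\}$, $i\ge1$. Using $(z-u)_+\le z^4/u^3$ for $z\ge0$ and $u>0$, we get
$$\mathbf E\Xi\le\mathbf E\zeta_{\eta_Q}+\sum_{i\ge1}\frac{\mathbf E\zeta_{2^i\eta_Q}^4}{(2^{i-1}t\eta_Q)^3}\le Ct\eta_Q\sum_{i\ge0}2^{-i}\le Ct\eta_Q.\tag{10}$$

*Step 3: the selected polynomial.* By (9), for all $T$,
$$\Delta_Q(T,T^*)\ge t\nu(T)-t\eta_Q-\Xi.$$
Since $\Delta_Q$ is antisymmetric, this also yields $\max_{T'}\Delta_Q(T^*,T')\le t\eta_Q+\Xi$. By the definition of $\hat T$,
$$t\nu(\hat T)-t\eta_Q-\Xi\le\Delta_Q(\hat T,T^*)\le\max_{T'}\Delta_Q(T^*,T')\le t\eta_Q+\Xi.$$
Thus (10) gives $\mathbf E\nu(\hat T)\le C\eta_Q$.

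If $x\in Q$ and $|\hat T(x)-g(x)|>C_2t$, then $|\hat T(x)-T^*(x)|>2\tau$, so $|\psi(T^*(x)-\hat T(x))|=1$. The set of such $x$ therefore has $\mu$-measure at most $\nu(\hat T)$. Summing over $Q$ and using (8) proves (7).

*Step 4: all thresholds at once.* Let $i\le i^*$ and suppose that $I_0(x),\dots,I_i(x)$ all contain $g(x)$. After the projection onto $I_i(x)$ the error is at most $2C_22^{-i}$. The later projections are onto intervals containing $g(x)$, so they do not increase it. By (7) and (3),
$$R(\hat g^{LP},2C_22^{-i})\le C\sum_{i'=0}^i\Phi(2^{-i'})\le2C\Phi(2^{-i}).$$
For $i>i^*$ this bound is trivial, since $\Phi(2^{-i})\ge1$. Given $t\in(0,1]$, choose $i$ with $2C_22^{-i}\le t<4C_22^{-i}$. Then $\Phi(2^{-i})\le(4C_2)^{2q}\Phi(t)$ by (3), and (a) follows. □

### 5.3 Proof of the lower bound

We place a small part of the target component where the other components live, and perturb those components so as to hide a change of $g$.

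*Step 1: the direction of perturbation.* Let $\gamma\le1/(8\pi)$ be a positive constant, chosen below. Put
$$s=t^{d/\beta},\qquad\rho=\tfrac13\gamma^2\min\{1,\Phi(t)\},$$
and take $W$, $w_j$ and $\mathbf c$ from Lemma 1.

We claim that $W\ge\rho^2t^2/\gamma^2$. Otherwise the weights attaining $W$ would satisfy
$$\frac A{t^2s}+\frac{\sqrt B}{t\sqrt s}+\frac\Lambda t<\frac\rho{\gamma^2}+\frac{2\rho}\gamma\le\Phi(t),$$
contrary to (2). Consequently
$$\rho^2t^2s\sum_j\frac{(\mathbf p_j\cdot\mathbf c)^2}{w_j}\le\gamma^2,\qquad\rho t|c_k|\le\gamma\quad(k\ne m).\tag{11}$$

*Step 2: the models.* Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that is supported in $[1/4,3/4]^d$ and equals one on $[1/3,2/3]^d$. Divide $[0,1]^d$ into $J^d$ equal cubes $Q$ with lower corners $x_Q$. For signs $\omega=(\omega_Q)$ put
$$g_\omega(x)=2t\sum_Q\omega_Q\,\chi(J(x-x_Q)).$$
Its derivatives of order $i\le l+1$ are bounded by $CtJ^i$. So there is $t_0\in(0,1/2]$ such that $g_\omega$ meets the smoothness condition of $\mathcal F$ whenever $tJ^\beta\le t_0$. For $t\le t_0$ take $J=\lfloor(t_0/t)^{1/\beta}\rfloor$. Then $J^{-d}\le Cs$.

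Call $x_Q+J^{-1}[1/3,2/3]^d$ the *core* of $Q$. Let $U$ be the uniform distribution on the union of the cores. Let $U_0$ be uniform on the part of $[0,1]^d$ outside all the sets $x_Q+J^{-1}[1/4,3/4]^d$.

Under $F^m_\omega$, let $X\sim\mu=\rho U+(1-\rho)U_0$ and $Y=g_\omega(X)+\varepsilon$. Here $\varepsilon$ is independent of $X$, with density $\varphi(y)=\cos^2(\pi y/2)\mathbf 1\{|y|\le1\}$. Put
$$\varphi_0(y)=\frac{\varphi(y-2t)+\varphi(y+2t)}2,\qquad\varphi_1(y)=\frac{\varphi(y-2t)-\varphi(y+2t)}2.$$
Both functions vanish outside $[-2,2]$. Since $\sqrt\varphi$ is Lipschitz with constant $\pi/2$,
$$\varphi_1^2\le4\pi^2t^2\varphi_0,\qquad\varphi_0\le1.\tag{12}$$

Under $F^k_\omega$, $k\ne m$, let $X\sim U$. Given that $X$ is in the core of $Q$, let $Y$ have density
$$\tfrac14+\omega_Q\,\rho c_k\varphi_1(y),\qquad|y|\le2.\tag{13}$$
This is a probability density by (11), (12) and $\int\varphi_1=0$. All responses are bounded by 2, so the models belong to $\mathcal F$.

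*Step 3: Assouad's argument* (see [17, Chapter 2]). On the core of $Q$, the density of $\xi_j$ with respect to $U(dx)\,dy$ is $r_j+\omega_Q\rho(\mathbf p_j\cdot\mathbf c)\varphi_1$, where
$$r_j=\rho p_j^m\varphi_0+\frac{1-p_j^m}4\ge\frac{w_j\varphi_0}4\quad\text{on }[-2,2].$$
Off that core, its law does not depend on $\omega_Q$.

Let $\omega$ and $\omega'$ differ only at $Q$. The squared Hellinger distance $d_H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over independent observations, and $(\sqrt{r+u}-\sqrt{r-u})^2\le2u^2/r$. By (12) and (11), the two sample laws satisfy
$$d_H^2\le128\pi^2J^{-d}\rho^2t^2\sum_j\frac{(\mathbf p_j\cdot\mathbf c)^2}{w_j}\le C\gamma^2.$$
Choose $\gamma$ so that $C\gamma^2\le1/4$. The total variation distance is then at most $1/2$.

For $x$ in the core of $Q$, the values $g_\omega(x)$ and $g_{\omega'}(x)$ differ by $4t$. Hence the probabilities of an error exceeding $t$ at $x$ under the two models sum to at least $1/2$. Average over $\omega$ and integrate over the cores, whose $\mu$-measure is $\rho$. For some $\omega$ this gives
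$$R(\check g,t)\ge\frac\rho4=\frac{\gamma^2}{12}\min\{1,\Phi(t)\}.$$

*Step 4: the subclass.* All regressor densities above are bounded by $3^d$, and $F^m_\omega$ already has the required form. Fix the $\omega$ just found, and split each core into $N$ cells of equal volume. For $k\ne m$, take zero errors and a random function $g^{(k)}$ that vanishes off the cores and is constant on each cell. Draw its values from (13), independently over cells and components.

Condition on the regressors and the component labels. If no two regressors share a cell, the responses, averaged over the random functions, have the same joint law as in Step 2. The probability of a shared cell is at most $n^2/N$. Thus some choice of the functions gives $R(\check g,t)\ge\rho/4-n^2/N$. Letting $N\to\infty$ completes the proof. □

## 6 Examples

For $r\ge1$, let
$$\mathcal R_r=\inf_{\hat g}\sup_{\mathcal F}\mathbf E\int|\hat g-g|^r\,d\mu,\qquad\bar\Phi=\min\{1,\Phi\}.$$
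Markov's inequality, integration of the tail bound, and $|\hat g^{LP}-g|\le2L$ turn Theorem 2 into
$$c_*\sup_{t\le t_0}t^r\bar\Phi(t)\le\mathcal R_r\le C(r,d,\beta,L)\int_0^1t^{r-1}\bar\Phi(t)\,dt.\tag{14}$$
Below, $t\le1$ and $u=nt^{2q}$.

*Example 1: a homogeneous sample.* For $M=1$ we have $\Phi(t)=1/u$. Then (14) recovers the classical rate $\mathcal R_2\asymp n^{-2\beta/(2\beta+d)}$ [9].

*Example 2: a regular mixture without nearly pure observations.* Let $M$ be fixed, $\det\Gamma_n\ge c_0>0$, and $p_j^m\le p^*<1$. The minimax weights give $\Phi(t)\le C(u^{-1}+u^{-1/2})$. All admissible weights satisfy $B\ge(1-p^*)|a|^2\ge(1-p^*)/n$. Hence $\bar\Phi(t)\asymp\min\{1,u^{-1/2}\}$, and
$$\mathcal R_r\asymp\begin{cases}n^{-r\beta/(2\beta+d)},&r<q,\\ n^{-1/2},&r>q.\end{cases}$$
In particular, the squared error has the homogeneous rate for $\beta<d/2$, but stays at $n^{-1/2}$ for all $\beta>d/2$.

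*Example 3: the concentrations simulated in* [10]. Let $M=2$, $m=1$, $p_j^1=j/n$ and $n\ge2$. For $1/n\le\rho\le1$ we have $w_j\asymp\rho+1-j/n$, so
$$\lambda:=\sum_j\frac{p_j^1}{w_j}\asymp\sum_j\frac1{w_j}\asymp n\ln\frac2\rho.$$
By the Cauchy–Schwarz inequality, all admissible weights satisfy $\rho A+B\ge1/\lambda$.

Conversely, the weights $1/(\lambda w_j)$ have $b_1=1$, $0\le b_2\le n/\lambda$ and $\rho A+B\le C/\lambda$. Subtract $b_2$ times the minimax weights of the second component, whose squared norm is $O(1/n)$. The result is admissible, with $\Lambda=0$ and $\rho A+B\le C/\lambda$.

For $u\ge2$ take $\rho=(u\ln u)^{-1/2}$. Then $1/\lambda\asymp\rho^2t^{2q}$, and the two bounds give
$$\Phi(t)\asymp(u\ln u)^{-1/2}.$$
For $\beta>d/2$, (14) yields $\mathcal R_2\asymp(n\ln n)^{-1/2}$.

## 7 Conclusion

For a fixed number of components with square integrable responses, distribution-free pointwise consistency is possible exactly when $V_n\to0$. Over the class $\mathcal F$, the minimax probability of an error exceeding a small $t$ has order $\min\{1,\Phi(t)\}$, whatever the concentrations.

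The estimator attaining this order uses $\beta$ and $L$, and we do not claim that the ordinary mLLE attains it. Adaptation to unknown smoothness is left open. So is the exact integrated risk at the critical exponent $r=q$ in Example 2, where the bounds (14) differ by a factor $\ln n$.
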